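# On the Cost of Curvature for the Stability of Gradient Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation given to a user should survive a small update of the model. A common recommendation for achieving this is to replace ReLU by a softplus activation with a small curvature parameter $\beta$. The supporting theory bounds the average change of the input gradient by a quantity linear in $\beta$, for networks with one hidden layer. We ask how much of this dependence is real. For networks of bounded parameter norm with $L$ hidden layers of width $m$, we determine the worst-case average explanation shift up to constants that do not depend on width, curvature or input dimension. For Gaussian inputs, a centered softplus or ReLU activation, and a parameter shift of size $\delta$, it has order
$$\min\{\sqrt\delta,\ \delta\sqrt\beta,\ \delta\, m^{L-1}\}.$$
Thus curvature costs nothing with one hidden layer, and it costs a factor $\sqrt\beta$ in wide networks of any greater depth. We extend this law to SmoothGrad and to the usual uncentered softplus. For the latter, too little curvature is also harmful, and the best choice is $\beta\asymp\sqrt m$. We also find the exact order of the gradient-parameter Lipschitz constant of Meyer et al.

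## 1 Introduction

Feature attributions tell a person which inputs drove an automated decision. The person acts on this information later, and by then the model may have been fine-tuned on newer data. It therefore matters how far attributions move when the parameters move slightly.

Meyer, Ley, Srinivas and Lakkaraju [1] study this problem in two steps. They first bound the parameter shift caused by a dataset shift. They then convert it into a bound on the average change of the input gradient, through a quantity they call the *gradient-parameter Lipschitz constant*. For one hidden layer and Gaussian inputs, their estimate of this constant is linear in the curvature $\beta$. They leave deeper networks unanalyzed, and recommend the smallest $\beta$ that accuracy allows.

An upper bound alone cannot justify that recommendation. A sharper activation changes gradients more abruptly, but it does so for fewer inputs, and the two effects might cancel on average. The bound also gives nothing for ReLU, the baseline against which softplus is compared.

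We show that the two effects do cancel with one hidden layer. With more layers they cancel only in part, because a deeper neuron can cross its threshold many times at little cost in weight norm. Our contributions are as follows.

1. We determine the worst-case explanation shift jointly in the parameter shift, curvature, width and SmoothGrad noise level, at every fixed depth and including ReLU (§3.1).
2. We determine the worst-case gradient-parameter Lipschitz constant. In wide centered networks it grows like $\beta^{1/3}$ with one hidden layer and like $\beta^{1/2}$ with more (§3.2).
3. We show that the worst-case stability of deep softplus networks is not monotone in $\beta$, and that centering the activation removes this effect (§4.1).
4. We show that one ordinary fine-tuning step can attain the worst case (§4.2).

## 2 Related Work

**Explanation Methods.** We study input gradients [2] and SmoothGrad [3]. Removal-based attributions depend only on function values, and Lin et al. [4] bound their change under model perturbations. Gradients need a different analysis, since uniformly close functions can have distant gradients.

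**Explanation Stability and Robustness.** As in [1], robustness refers to changes of the input and stability to changes of the model. Dombrowski et al. [5, 6] connect robustness to curvature, with pointwise Hessian bounds that are linear in $\beta$. Recent work on robustness also proceeds through curvature [7, 8]. For stability, the closest result is Theorem 2 of [1], described above. Ye and Farnia [9] bound the algorithmic stability of saliency maps and show that Gaussian smoothing improves it. Our $1/s$ upper bound is the standard smoothing estimate behind such results. Allen-Zhu et al. [10] prove perturbation bounds for deep ReLU networks near a random initialization. Our bounds hold on a whole norm ball and come with matching lower bounds.

**Geometry of Neural Networks.** Our proofs use several known ideas. The weight norm of a shallow ReLU network controls the mass of its second derivatives [11, 12], and we propagate a weighted form of this fact through depth. Our $\sqrt\delta$ bound is then an interpolation inequality of Landau–Kolmogorov type. Counting linear pieces and composing sawtooth maps follow Telgarsky [13]. Bounding Gaussian surface area by counting crossings along random ellipses is due to Kane [14]. Hanin and Rolnick [15] study related surface areas in random networks. We additionally need a crossing bound for softplus that is uniform in $\beta$, and a sawtooth that survives both smoothing and a norm constraint.

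## 3 Theoretical Analysis

This section answers the following question.

> Among all networks with bounded weights, how far can the explanation of an average input move when the parameters move by $\delta$?

**Networks.** For $x\in\mathbb R^d$, set
$$z^0=x,\qquad h^l=W^lz^{l-1}+b^l,\qquad z^l=\sigma(h^l),\qquad f(x;\theta)=a\cdot z^L .$$
There are $L\ge1$ hidden layers, each of width $m\ge2$. The vector $\theta$ collects all weights and biases, and its Euclidean norm satisfies $\|\theta\|\le R$ for a fixed $R\ge1$. Weight decay supplies such a constraint at every width. If the loss $\ell$ is nonnegative and $\ell(\theta)+\gamma\|\theta\|^2\le\ell(0)$, then $\|\theta\|^2\le\ell(0)/\gamma$.

The activation is either the *standard softplus* $\beta^{-1}\log(1+e^{\beta y})$ or the *centered softplus*, which subtracts $\beta^{-1}\log2$ from it. We allow $1\le\beta\le\infty$, where $\beta=\infty$ means ReLU. Put
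$$\kappa=1\quad\text{if }L=1,\qquad\qquad \kappa=1+\sqrt m\,\sigma(0)\quad\text{if }L\ge2 .$$
So $\kappa=1$ for ReLU and for the centered softplus.

**Inputs and explanations.** A test input is $X=X_0+\nu G$. Here $0<\nu\le1$, the vector $G\sim\mathcal N(0,I)$ is independent of $X_0$, and $\mathbb E X_0X_0^\top\preceq I$. This covers $\mathcal N(0,I)$, as well as any normalized dataset with added Gaussian noise. For $s\in[0,1]$, the explanation is
$$e_s(x;\theta)=\mathbb E_{G'\sim\mathcal N(0,I)}\nabla_xf(x+sG';\theta).$$
It is the input gradient when $s=0$ and SmoothGrad when $s>0$.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $L$, $R$ and $\nu$.

### 3.1 Determining the Explanation Shift

**Definition 1.** The *worst-case explanation shift* is
$$\omega(\delta)=\sup\big\{\mathbb E\|e_s(X;\theta_2)-e_s(X;\theta_1)\|\ :\ \|\theta_1\|,\|\theta_2\|\le R,\ \|\theta_2-\theta_1\|\le\delta\big\}.$$

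**Theorem 1.** *Let $0<\delta\le1$ and $\Delta=\min\{1,\kappa\delta\}$. Then*
$$\omega(\delta)\ \lesssim\ \min\Big\{\sqrt\Delta,\ \ \Delta\sqrt\beta,\ \ \Delta\,m^{L-1},\ \ \Delta/s\Big\}.$$
*For $X\sim\mathcal N(0,I)$, the reverse inequality holds for all $d,m,\beta,s$ and $\delta$. The first two upper bounds also hold for the root mean square of the shift.*

*Proof Idea.* A neuron with preactivation $h$ contributes to the shift through $\sigma''(h)\|\nabla h\|$. Integration by parts shows that $\mathbb E\,\sigma''(h)\|\nabla h\|^2$ is bounded independently of $\beta$. This gives the first two bounds. The third counts threshold crossings along a random ellipse, and the fourth is Gaussian smoothing.

For the lower bound, a network of bounded norm can make a preactivation oscillate $n$ times with amplitude $n^{-2}$. Raising it by $\Delta$ moves the gradient by $n\Delta$ on average. The construction requires that the amplitude exceed $\Delta$ and $1/\beta$, that there be enough neurons, and that the period exceed $s$. These four constraints give the four terms. Complete proofs of all results are in Appendix A. ∎

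For Gaussian inputs, the best Lipschitz constant of the explanation as a function of the parameters is therefore
$$\sup_{0<\delta\le1}\frac{\omega(\delta)}\delta\ \asymp\ \kappa\min\{\sqrt\beta,\ m^{L-1},\ 1/s\}.\tag{1}$$
We draw four conclusions.

1. **With one hidden layer, curvature does not affect the order.** The shift is $\asymp\delta$, even for ReLU.
2. **With two or more, curvature matters, at the rate $\sqrt\beta$.** Further depth does not change the exponent. It only lowers the width at which this rate is reached.
3. **ReLU explanations are stable on average.** They are Lipschitz with constant $\asymp m^{L-1}$. Uniformly in the width, they are Hölder continuous with optimal exponent $1/2$. Any bound on the parameter shift thus yields a bound on the explanation shift.
4. **SmoothGrad acts like a curvature of $s^{-2}$.** At noise level $s$, it gives a ReLU network the same worst-case order as the plain gradient of a centered softplus network with $\beta=s^{-2}$. For a single neuron, the correspondence in [5] is $\beta\asymp s^{-1}$.

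### 3.2 Determining the Gradient-Parameter Lipschitz Constant

The constant of [1] is the average, over a segment of parameters, of
$$\mathcal L(\theta)=\mathbb E\,\|\nabla_\theta\nabla_xf(X;\theta)\|_{\rm op}.$$
Its worst case over segments is $\sup_\theta\mathcal L(\theta)$. The operator norm is inside the expectation, so each input may choose its own worst parameter direction. The result can therefore exceed (1). Put
$$\Lambda=\min\{\sqrt\beta,\ m^{L-1}\},\qquad\Lambda^*=\min\{\sqrt m\,\Lambda,\ (\beta\Lambda)^{1/3}\},$$
so that $\Lambda\le\Lambda^*\le\sqrt\beta$.

**Theorem 2.** *For $\beta<\infty$,*
$$\sup_{\|\theta\|\le R}\mathcal L(\theta)\ \lesssim\ \begin{cases}\sqrt d\,\min\{\beta^{1/3},\sqrt m\},&L=1,\\[2pt] \sqrt d\,\Lambda+\kappa\Lambda^*,&L\ge2.\end{cases}$$
*For $X\sim\mathcal N(0,I)$, the reverse inequality holds for all $d,m$ and $\beta$.*

*Proof Idea.* Few neurons have large outgoing weights, and we bound their contributions one at a time. The others are controlled together by a second moment. Optimizing the cutoff gives the cube root. For the lower bound, we place several neurons so that they reach their thresholds on disjoint sets of inputs. ∎

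The linear dependence on $\beta$ in Theorem 2 of [1] is thus never attained on a norm ball. That bound, as printed, also needs a dimension factor. For the single neuron $f=\sigma(x_1)$, varying the weights of the other coordinates gives
$$\mathcal L\ge\mathbb E\,\sigma''(X_1)\cdot\mathbb E\|(X_2,\dots,X_d)\|\gtrsim\sqrt{d-1}.$$

## 4 Implications for Modelling Choices

### 4.1 Choosing the Activation

The next statement follows by substituting the value of $\kappa$ into (1).

**Corollary 3.** *Let $L\ge2$, $s=0$ and $X\sim\mathcal N(0,I)$. For the standard softplus, the Lipschitz constant (1) has order*
$$\big(1+\sqrt m/\beta\big)\min\{\sqrt\beta,\ m^{L-1}\}.$$
*Its minimum over $\beta\ge1$ has order $m^{1/4}$, and $\beta=\sqrt m$ attains this order. At $\beta=1$ the order is $m^{1/2}$.*

The cause is the offset $\sigma(0)=\beta^{-1}\log 2$. An unused neuron still emits this value, so small weight changes across a wide layer add up to a large change of bias in the next layer. Centering makes $\kappa=1$, and the order in (1) is then nondecreasing in $\beta$.

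### 4.2 Going Beyond Adversarial Parameter Shifts

Definition 1 allows an arbitrary direction of parameter change. Fine-tuning can select a worst direction by itself.

**Proposition 4.** *Let $L\ge2$, $d=1$, $s=0$, $X\sim\mathcal N(0,1)$ and $\sigma(0)=0$. Suppose that $r=\min\{\varepsilon^{-1/2},\Lambda\}$ exceeds a constant depending only on $L$. Then there are parameters with $\|\theta_1\|\le1/2$, and a dataset that they fit exactly, with the following property. Raise every label by $\varepsilon$, and take one gradient step with learning rate $1$ on the mean of $\frac12(f-y)^2$. The parameters move by $O(\varepsilon)$, and the average explanation shift is*
$$\asymp\ \min\{\sqrt\varepsilon,\ \varepsilon\sqrt\beta,\ \varepsilon\, m^{L-1}\}.$$

### 4.3 Other Measures of Sensitivity

**Top-$K$ agreement.** Let $\operatorname{gap}(x)$ be the difference between the $K$-th and $(K+1)$-th largest absolute entries of $e_s(x;\theta_1)$. A shift smaller than half this gap preserves the top-$K$ features and their signs. By Theorem 1 and Chebyshev's inequality, for every $t>0$,
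$$\Pr[\text{signed top-}K\text{ set changes}]\le\Pr[\operatorname{gap}(X)\le t]+O\big(\min\{\Delta,\beta\Delta^2\}/t^2\big).$$

**Robustness to inputs.** Lemma 2 below shows that the expected nuclear norm of $\nabla_x^2f$ is $O(1)$ at every fixed depth, whatever the value of $\beta$. Curvature therefore has no worst-case cost for average sensitivity to inputs, although it has one for average sensitivity to parameters.

## 5 Conclusions

We have determined how curvature, width and smoothing limit the stability of gradient explanations at each depth. In the worst case, the benefit of a smooth activation begins at the second hidden layer and follows a square-root law. The results support lowering $\beta$ in deep networks, provided that the activation is centered.

These results concern the worst case over a norm ball. We do not claim that typical trained networks resemble our examples, and we report no experiments. Our constants are polynomial in $R$ and $1/\nu$ at fixed depth, and we have not optimized them. The sharp joint dependence on $R$ and $\beta$ remains open. It would describe how weight decay trades off against smoothing.

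## A Proofs

Throughout, $\nabla=\nabla_x$. For finite $\beta$ we have
$$0<\sigma'<1,\qquad \sigma'(y)+\sigma'(-y)=1,\qquad 0<\sigma''\le\beta/4.$$
We write $Y^l_j=\sigma''(h^l_j)\|\nabla h^l_j\|$.

It suffices to prove the upper bounds for finite $\beta$. As $\beta\to\infty$ with $\theta$ fixed, each preactivation converges uniformly to its ReLU counterpart $h^\circ$. The gradients are bounded, and they converge almost everywhere by induction over layers. Indeed, $\sigma'(h)$ converges wherever $h^\circ\ne0$, while $\nabla h^\circ=0$ almost everywhere on $\{h^\circ=0\}$. The same argument applies to derivatives along a smooth curve.

In §§A.1–A.3 we allow any input noise level in $[\nu,2]$, with uniform constants, and still denote it by $\nu$. The estimates then apply to $X+sG'$ as well.

### A.1 Differentiating in the parameters

An *envelope* is a function
$$S(x)=c+\int|u\cdot x|\,d\mu(u),\qquad c\ge0,\quad\mu\ge0,$$
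with finite *mass* $|S|=c+\int\|u\|\,d\mu(u)$. It is subadditive and $|S|$-Lipschitz. Minkowski's inequality gives
$$\|S(X_0)\|_{L^2}\le|S|,\qquad\|S(X)\|_{L^2}\le3|S|,\qquad\|S(\nu G)\|_{L^4}\lesssim|S|.\tag{2}$$
For a matrix $U$ and a standard Gaussian vector $g$, we have $\|Ux\|=\sqrt{\pi/2}\;\mathbb E|g\cdot Ux|$. So $\|Ux\|$ is an envelope of mass $\lesssim\|U\|_F$.

We repeatedly use that the entrywise absolute value $\operatorname{abs}(W)$ has operator norm at most $\|W\|_F$.

**Lemma 1.** *Let $\|\theta\|\le R$, and let a dot denote the derivative along a unit parameter direction.*

*(a) There are envelopes $S^l_j\ge|\dot h^l_j|$ with $\sum_j|S^l_j|^2\lesssim\kappa^2$.*

*(b) There are nonnegative vectors $q^l$, depending only on $\theta$, with $\|q^l\|\lesssim1$ and*
$$\|\nabla\dot f\|\lesssim1+\sum_{l,j}q^l_j\,|\dot h^l_j|\,Y^l_j.\tag{3}$$

*(c) For $\theta_1,\theta_2$ as in Definition 1, there is a constant $c$ such that $u=f(\cdot;\theta_2)-f(\cdot;\theta_1)-c$ satisfies $|u|\le S$ for an envelope of mass $\lesssim\kappa\delta$.*

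*Proof.* Say that a vector of functions has *size* at most $M$ if its entries are bounded in absolute value by envelopes whose masses have Euclidean norm at most $M$. Multiplication by $W$ multiplies the size by at most $\|W\|_F$.

Both $h^1$ and $\dot h^1$ have size $\lesssim1$. Since $|\sigma(y)-\sigma(0)|\le|y|$, induction shows that $h^l$ for $l\le L$ and $z^l$ for $1\le l<L$ have size $\lesssim\kappa$. Part (a) now follows from
$$\dot h^{l+1}=\dot W^{l+1}z^l+\dot b^{l+1}+W^{l+1}\big(\sigma'(h^l)\odot\dot h^l\big).\tag{4}$$
Likewise, the derivative of $a\cdot(z^L-\sigma(0)\mathbf 1)$ has size $\lesssim\kappa$. Integrating along the segment from $\theta_1$ to $\theta_2$ gives (c).

For (b), write $\nabla f^\top=a^\top D_LW^L\cdots D_1W^1$ with $D_l=\operatorname{diag}\sigma'(h^l)$. Differentiating $a$ or a weight matrix gives a term of norm at most $R^L$. Differentiating $D_l$ gives
$$\sum_j\frac{\partial f}{\partial z^l_j}\,\sigma''(h^l_j)\,\dot h^l_j\,\nabla h^l_j .$$
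Finally, $|\partial f/\partial z^l_j|\le q^l_j$, where $(q^l)^\top=\operatorname{abs}(a)^\top\operatorname{abs}(W^L)\cdots\operatorname{abs}(W^{l+1})$. ∎

### A.2 Bounding the average curvature

For a smooth $h$ with bounded first and second derivatives, define the random variable
$$\mathsf Dh=\operatorname{tr}\nabla^2h(X)-\nu^{-1}G\cdot\nabla h(X).$$
Let $F$ be locally Lipschitz, with $F$ and $\nabla F$ of polynomial growth. Gaussian integration by parts, conditionally on $X_0$, gives
$$\mathbb E[\nabla F\cdot\nabla h]=-\mathbb E[F\,\mathsf Dh].\tag{5}$$
Define a seminorm, with the second supremum taken over envelopes:
$$\mathcal K(h)=6\sup_x\|\nabla h(x)\|+\sup_{|S|\le1}\mathbb E\big[S^2|\mathsf Dh|\big].$$

**Lemma 2.** *Let $\|\theta\|\le R$ and $K^l_j=\mathcal K(h^l_j)$. Then $\|K^l\|\lesssim1$ and $\mathcal K(f)\lesssim1$. For every envelope $S$,*
$$\mathbb E\big[(SY^l_j)^2\big]\le\beta\,|S|^2K^l_j.\tag{6}$$
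*Moreover, the expected nuclear norm of $\nabla^2f(X)$ is $\lesssim1$.*

*Proof.* Let $|S|\le1$. Apply (5) with $F=S^2\sigma'(h)$, and use (2):
$$\mathbb E\big[S^2\sigma''(h)\|\nabla h\|^2\big]=-\mathbb E\big[S^2\sigma'(h)\,\mathsf Dh\big]-2\,\mathbb E\big[S\sigma'(h)\,\nabla S\cdot\nabla h\big]\le\mathcal K(h).\tag{7}$$
Since $\sigma''\le\beta$, this proves (6). The chain rule reads
$$\mathsf D\,\sigma(h)=\sigma'(h)\,\mathsf Dh+\sigma''(h)\|\nabla h\|^2.$$
Together with (7), it gives $\mathcal K(\sigma(h))\le2\mathcal K(h)$.

For an affine $h=w\cdot x+b$ we have $\mathsf Dh=-w\cdot G/\nu$. Use $S(X)\le S(X_0)+S(\nu G)$, the independence of $X_0$ and $G$, and (2). This gives $\mathcal K(h)\lesssim\|w\|$, so $\|K^1\|\lesssim1$.

Entrywise, $K^{l+1}\le2\operatorname{abs}(W^{l+1})K^l$, and also $\mathcal K(f)\le2\|a\|\|K^L\|$. This proves the first claims.

Finally,
$$\nabla^2f=\sum_{l,j}\frac{\partial f}{\partial z^l_j}\,\sigma''(h^l_j)\,\nabla h^l_j(\nabla h^l_j)^\top .$$
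By (7) with $S=1$, its expected nuclear norm is at most $\sum_lq^l\cdot K^l\lesssim1$. ∎

### A.3 Counting threshold crossings

**Lemma 3.** *Suppose that all weight matrices have Frobenius norm at most $R$. Let the biases and $\beta<\infty$ be arbitrary. Along any curve $x(t)=x_0+u\cos t+v\sin t$, every preactivation $h$ in layer $l$ satisfies*
$$\int_0^{2\pi}\sigma''(h)\,|\partial_th|\,dt\lesssim m^{l-1}.$$

*Proof.* Centering can be absorbed into the biases, so take the standard softplus. Let $T_l$ be the supremum of the integral over all choices in the statement. Let $h^\circ$ be the corresponding preactivation of the ReLU network with the same parameters.

*Step 1: comparison with ReLU.* The interval $[0,2\pi]$ splits into at most $(3m)^{l-1}$ pieces on which all ReLU preactivations of layer $l$ have the form $c_0+c_1\cos t+c_2\sin t$. This follows by induction, since each of the $m$ neurons changes sign at most twice on a piece. Hence $h^\circ$ is monotone on each of at most $3(3m)^{l-1}$ arcs.

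On one arc, choose a sign $\varsigma$ with $\varsigma\,\partial_th^\circ\ge0$. Then
$$|\partial_th|\le\varsigma\,\partial_th+2|\partial_th-\partial_th^\circ|.$$
The integral of $\varsigma\,\sigma''(h)\,\partial_th$ over the arc is at most $1$, because $0<\sigma'<1$. Summing over the arcs gives
$$\int\sigma''(h)|\partial_th|\,dt\le3(3m)^{l-1}+\frac\beta2\int|\partial_th-\partial_th^\circ|\,dt.\tag{8}$$
In particular, $T_1\le3$.

*Step 2: differentiation in $\tau=1/\beta$.* Write $\sigma(y)=\tau\sigma_1(y/\tau)$. At fixed $y$,
$$0\le\partial_\tau\sigma(y)\le\log2,\qquad\partial_\tau\sigma'(y)=-(y/\tau)\,\sigma''(y).$$
Put $B^l_j=\sup_t|\partial_\tau h^l_j|$. Then $B^1=0$ and $B^{l+1}\le\operatorname{abs}(W^{l+1})(\mathbf 1+B^l)$ entrywise. So $\|B^l\|\lesssim\sqrt m$.

For a neuron $z=\sigma(h)$ in layer $l$,
$$\partial_\tau\partial_tz=\sigma''(h)\,\partial_th\,\big(\partial_\tau h-h/\tau\big)+\sigma'(h)\,\partial_\tau\partial_th.\tag{9}$$
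To handle the term $h/\tau$, note that
$$|y|\,\sigma_1''(y)\le|y|e^{-|y|}\lesssim\int\sigma_1''(y-b)\,(1+|b|)\,e^{-|b|}\,db,$$
as one sees by restricting to $|b-y|\le1$. The function $h-\tau b$ is again a preactivation of layer $l$, with a different bias. Therefore
$$\int|h/\tau|\,\sigma''(h)\,|\partial_th|\,dt\lesssim T_l.$$

Let $U^l_j=\int|\partial_\tau\partial_th^l_j|\,dt$. Then $U^1=0$, and (9) gives
$$\|U^{l+1}\|\lesssim\sqrt m\,T_l+\|U^l\|,$$
uniformly in $\tau$.

*Step 3: induction.* Integrate the last bound over $\tau\in(0,1/\beta]$. Since $\partial_th\to\partial_th^\circ$ almost everywhere as $\tau\to0$, Fatou's lemma gives
$$\int|\partial_th-\partial_th^\circ|\,dt\lesssim\beta^{-1}\sqrt m\,\max_{i<l}T_i.$$
The factor $\beta$ in (8) cancels, which leaves $T_l\lesssim m^{l-1}+\sqrt m\max_{i<l}T_i$. The claim follows by induction on $l$. ∎

**Lemma 4.** *Put $\Lambda_l=\min\{\sqrt\beta,m^{l-1}\}$. For $\|\theta\|\le R$ and every envelope $S$,*
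$$\mathbb E[SY^l_j]\lesssim|S|\,\Lambda_l.$$

*Proof.* The bound with $\sqrt\beta$ follows from (6).

For the other bound, let $\tilde G$ be an independent copy of $G$, and put
$$X(t)=X_0+\nu(G\cos t+\tilde G\sin t).$$
For each $t$, the point $X(t)$ has the law of $X$. The velocity $\partial_tX(t)\sim\mathcal N(0,\nu^2I)$ is independent of it. Writing $h=h^l_j(X(t))$ and applying Lemma 3, we get
$$2\pi\nu\sqrt{2/\pi}\;\mathbb E[SY^l_j]=\mathbb E\int_0^{2\pi}S(X(t))\,\sigma''(h)\,|\partial_th|\,dt\lesssim m^{l-1}\,\mathbb E\sup_tS(X(t)).$$
The supremum is at most $S(X_0)+S(\nu G)+S(\nu\tilde G)$. Its mean is $\lesssim|S|$ by (2). ∎

### A.4 Proving the upper bounds

**Upper bound in Theorem 1.** Since $\|\nabla f\|\le R^{L+1}$, we may assume that $\Delta=\kappa\delta$. Take $u$ and $S$ from Lemma 1(c).

We have $S\le\frac12|S|\,(1+S^2/|S|^2)$, and the constant $1$ is an envelope of mass $1$. So (5) and Lemma 2 give
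$$\mathbb E\|\nabla u\|^2=-\mathbb E[u\,\mathsf Du]\le\mathbb E\big[S|\mathsf Du|\big]\le|S|\,\mathcal K(u)\lesssim\Delta.$$

Next, Lemma 1 and Cauchy–Schwarz give $\sum_jq^l_j|S^l_j|\lesssim\kappa$. Inserting (6) and Lemma 4, respectively, into (3) yields
$$\big(\mathbb E\|\nabla\dot f\|^2\big)^{1/2}\lesssim\kappa\sqrt\beta,\qquad\mathbb E\|\nabla\dot f\|\lesssim\kappa\,m^{L-1}.$$
Integrate along the segment from $\theta_1$ to $\theta_2$, which stays in the ball. This proves the first three bounds for $s=0$. For $s>0$, apply them to $X+sG'$ and use Jensen's inequality.

For the fourth bound, Gaussian integration by parts and Bessel's inequality give
$$\|e_s(x;\theta_2)-e_s(x;\theta_1)\|=s^{-1}\big\|\mathbb E[G'u(x+sG')]\big\|\le s^{-1}\|S(x+sG')\|_{L^2}.$$
By (2), the average over $x=X$ is $\lesssim\Delta/s$. ∎

**Upper bound in Theorem 2.** Put
$$V_l=\Big(\sum_j(q^l_jY^l_j)^2\Big)^{1/2},\qquad\Lambda^*_l=\min\{\sqrt m\,\Lambda_l,\ (\beta\Lambda_l)^{1/3}\}.$$
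We claim that every envelope $S$ satisfies
$$\mathbb E[SV_l]\lesssim|S|\,\Lambda^*_l.\tag{10}$$
Lemma 4 and $\sum_jq^l_j\lesssim\sqrt m$ give the first term of the minimum.

For the second, split the neurons at a level $\eta>0$. We have
$$\sum_{q^l_j>\eta}q^l_j\lesssim\frac1\eta,\qquad\sum_{q^l_j\le\eta}(q^l_j)^2\,\mathbb E(Y^l_j)^2\le\beta\eta\;q^l\cdot K^l\lesssim\beta\eta,$$
where the second estimate uses (6). Apply Lemma 4 to the first group and Cauchy–Schwarz to the second. This gives $\mathbb E[SV_l]\lesssim|S|(\Lambda_l/\eta+\sqrt{\beta\eta})$. Taking $\eta=(\Lambda_l^2/\beta)^{1/3}$ proves (10).

We now bound (3) uniformly over unit directions before taking expectations. In the first layer, $\|\dot h^1\|\le1+\|x\|$, which is an envelope of mass $\lesssim\sqrt d$. By (10), this layer contributes
$$\lesssim\sqrt d\,\Lambda^*_1=\sqrt d\,\min\{\sqrt m,\beta^{1/3}\}.$$
This settles $L=1$. For $L\ge2$, the contribution is $\lesssim\sqrt d\,\Lambda$.

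In a layer $l\ge2$, use (4). The vector $\dot W^lz^{l-1}+\dot b^l$ has norm $\lesssim\kappa+\|W^1x\|$, an envelope of mass $\lesssim\kappa$. By (10), it contributes $\lesssim\kappa\Lambda^*$.

The remaining term has $j$-th entry $\lesssim\|W^l_j\|(\kappa+\|x\|)$, where $W^l_j$ is the $j$-th row. By Lemma 4 and $\sum_jq^l_j\|W^l_j\|\lesssim1$, it contributes $\lesssim(\kappa+\sqrt d)\Lambda$. Since $\Lambda\le\Lambda^*$, the proof is complete. ∎

### A.5 Constructing the extremal networks

Fix $\lambda\le1/(12L)$, sufficiently small in terms of $L$. A *profile* is a function $\varphi(x_1)=v\cdot z^{L-1}(x)+b$ with two properties:

- It uses at most $m/2$ neurons in each of the layers $1,\dots,L-1$.
- All its parameters, including $v$ and $b$, have total norm at most $3\sqrt L\,\lambda\le1/4$.

Unused neurons are *idle*, meaning that their weights and biases are zero. A profile can serve as a preactivation in layer $L$. We will use the following fact.

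$(*)$ *Any one preactivation in layer $L$ can be raised by a constant $\xi$ through a parameter change of norm at most $2\xi/\kappa$.*

For $L=1$, change its bias. For $L\ge2$, change its bias together with its weights from the idle neurons of layer $L-1$, each of which outputs $\sigma(0)$. The best unit direction raises the preactivation at a rate of at least $(1+m\sigma(0)^2/2)^{1/2}\ge\kappa/2$.

**Lemma 5.** *There is a constant $C_1>1$, depending only on $L$, such that the following hold.*

*(a) There is a nondecreasing profile with $\varphi(1)=0$ and $\varphi(0)\le-A$, where $A=(\lambda/2)^L$.*

*(b) Let $C_1\le r\le\Lambda$. There are an integer $n\asymp r$ with $3\le n\le r/12$, a number $A\asymp r^{-2}$ with $16L/r^2\le A\le1/4$, and a profile with the following property. At points of $[0,1]$ within $1/(4n)$ of $i/n$, we have $\varphi\ge0$ if $i$ is odd and $\varphi\le-A$ if $i$ is even.*

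*Proof.* (a) Put $y_0=x_1$ and $y_l=\sigma(\lambda y_{l-1})$, and let $\varphi=\lambda(y_{L-1}-y_{L-1}(1))$. On $[0,1]$ we have $0\le y_l\le1$. So every factor $\sigma'$ is at least $1/2$, and $\varphi'\ge(\lambda/2)^L$.

(b) The hypothesis forces $L\ge2$. Set
$$k=\big\lfloor(c_0r)^{1/(L-1)}\big\rfloor,\qquad n=k^{L-1},\qquad A=\frac{\lambda^L}{4n^2}.$$
Choose $c_0$ small enough that $k\le m/2$, $n\le r/12$ and $A\ge16L/r^2$. Then choose $C_1$ large enough that $k\ge3$. Since $r^2\le\beta$, we have $\beta A\ge16L$.

Let $A_l=(\lambda/k^2)^l$, $\alpha_0=1$, and $\alpha_i=2(-1)^i$ for $i\ge1$. Starting from $y_0=x_1$, define for $1\le l<L$ and $0\le i<k$
$$h^l_i=\frac\lambda{\sqrt k}\Big(y_{l-1}-\frac{iA_{l-1}}k\Big),\qquad y_l=\frac1{\sqrt k}\sum_{i=0}^{k-1}\alpha_i\,\sigma(h^l_i).$$
Put $\varphi=\lambda(y_{L-1}-\frac58A_{L-1})$. Each weight matrix, including the readout, has Frobenius norm at most $2\lambda$. Each bias vector has norm at most $\lambda$. So $\varphi$ is a profile.

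For ReLU, the map $y_{l-1}\mapsto y_l$ is $1$-Lipschitz on $\mathbb R$. It folds $[0,A_{l-1}]$ onto $[0,A_l]$ in $k$ equal linear pieces. Hence $y_{L-1}=A_{L-1}Z$ on $[0,1]$, where $Z$ interpolates the values $0,1,0,1,\dots$ linearly at the points $i/n$.

The standard softplus differs from ReLU at $y$ by at most $\beta^{-1}e^{-\beta|y|}$. The numbers $h^l_i$ form an arithmetic progression with spacing
$$\lambda A_{l-1}k^{-3/2}\ge A_l\ge A\ge1/\beta.$$
So $\sum_ie^{-\beta|h^l_i|}\le2/(1-e^{-1})$. Centering changes $y_l$ by at most $\beta^{-1}\log2$, because $|\sum_i\alpha_i|=1$. For either activation, each fold therefore differs from its ReLU version by at most $8/\beta$, uniformly on $\mathbb R$. Adding the errors over the layers gives
$$\big|\varphi-4A(Z-\tfrac58)\big|\le8L/\beta\le A/2\quad\text{on }[0,1].\tag{11}$$
Within $1/(4n)$ of $i/n$, we have $Z\ge3/4$ for odd $i$ and $Z\le1/4$ for even $i$. The claim follows. ∎

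### A.6 Proving the lower bounds

Now let $X\sim\mathcal N(0,I)$. The density of $X_1$ is bounded below on $[0,1]$.

**Lower bound in Theorem 1.** Put $r=\min\{\Delta^{-1/2},\Lambda,1/s\}\ge1$. We must produce a shift $\gtrsim r\Delta$.

Take $f=\frac14\sigma(\varphi)$ for a profile $\varphi$, so that $\|\theta_1\|\le1/2$. By $(*)$, we can raise $\varphi$ by any $\xi\le\Delta/4$ through a parameter change of norm at most $\delta/2$. The new parameters stay in the unit ball, and $f$ changes by
$$u=\tfrac\xi4\,\psi(\varphi),\qquad\psi(y)=\frac1\xi\int_0^\xi\sigma'(y+w)\,dw.$$
The function $\psi$ is nondecreasing with values in $[0,1]$. If $\xi\le A$, then
$$\psi(0)-\psi(-A)\ge\sigma'(A/2)-\tfrac12.\tag{12}$$
Indeed, for $0<w<\xi$ the numbers $w$ and $w-A$ have opposite signs, and one of them has absolute value at least $A/2$.

*Case $r<C_1$.* Use Lemma 5(a) with $\xi=A\Delta/4$. Then $u$ is nondecreasing. Since $\beta\ge1$, (12) gives $u(1)-u(0)\gtrsim\Delta$. The explanation shift equals
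$$\mathbb E\,u'(X_1+sG'_1)\gtrsim u(1)-u(0)\gtrsim r\Delta.$$

*Case $r\ge C_1$.* Use Lemma 5(b) with $\xi=\Delta/4$. This is at most $A$, because $\Delta\le r^{-2}$. Since $\beta A\ge16$, the gap in (12) exceeds $0.49$. Also,
$$\Pr\big[s|G'_1|>1/(4n)\big]\le16n^2s^2\le1/9.$$
Let $u_s(y)=\mathbb E\,u(y+sG'_1)$. At consecutive points among $1/n,\dots,(n-1)/n$, the values of $u_s$ differ by at least
$$\tfrac\xi4\big(0.49-\tfrac29\big)\ge\xi/16.$$
The explanation shift is therefore
$$\mathbb E|u_s'(X_1)|\gtrsim\int_0^1|u_s'|\ge(n-2)\,\xi/16\gtrsim r\Delta.\qquad∎$$

**Lower bound in Theorem 2.** Apply Lemma 5(b) with $r=\Lambda$ if $\Lambda\ge C_1$, and Lemma 5(a) otherwise. In both cases $A\asymp\Lambda^{-2}$, and $\varphi$ traverses $[-A,0]$ on $\gtrsim\Lambda$ subintervals of $[0,1]$ with disjoint interiors.

For an integer $1\le p\le\min\{m,(\beta/\Lambda^2)^{2/3}\}$, use $p$ neurons in layer $L$:
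$$h_j=\frac{\varphi+(j-\frac12)A/p}{\sqrt p},\qquad a_j=\frac1{4\sqrt p},\qquad j=1,\dots,p.$$
The parameters have norm at most $1$. The events
$$E_j=\{-jA/p<\varphi(X_1)<-(j-1)A/p\}$$
are disjoint. During each traversal, and within $E_j$, the preactivation $h_j$ sweeps the interval with endpoints $\pm A/(2p^{3/2})$. Since $\beta A/p^{3/2}\gtrsim1$, the value of $\sigma'(h_j)$ changes by $\gtrsim1$. Therefore
$$\sum_j\mathbb E\big[\mathbf 1_{E_j}\,a_j\,\sigma''(h_j)\,|\partial_{x_1}h_j|\big]\gtrsim\Lambda\sqrt p.\tag{13}$$

On $E_j$, test the operator norm with the direction from $(*)$ that raises $h_j$. This gives $\mathcal L\gtrsim\kappa\Lambda\sqrt p$. For the largest admissible $p$ we have $\Lambda\sqrt p\asymp\Lambda^*$, so $\mathcal L\gtrsim\kappa\Lambda^*$. This completes the case $d=1$.

For $d\ge2$, put $x_\perp=(0,x_2,\dots,x_d)$. The norm $\|X_\perp\|$ is independent of $X_1$ and has mean $\gtrsim\sqrt d$.

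If $L=1$, then on $E_j$ move the incoming weights of neuron $j$ in the direction $x_\perp/\|x_\perp\|$. At the point $x$, this raises $h_j$ at rate $\|x_\perp\|$ and leaves $\partial_{x_1}h_j$ unchanged. By (13), $\mathcal L\gtrsim\sqrt d\,\Lambda^*$.

If $L\ge2$, take $p=1$. Choose one idle neuron in each of the layers $1,\dots,L-1$, and join them into a chain ending at $h_1$, with weights $\lambda$. The first neuron of the chain has zero incoming weights, so the chain adds only a constant to $h_1$. Cancel this constant in the bias of $h_1$. The parameters remain in the unit ball.

All preactivations before the end of the chain are nonnegative, so their factors $\sigma'$ are at least $1/2$. Move the incoming weights of its first neuron in the direction $x_\perp/\|x_\perp\|$. This raises $h_1$ at a rate of at least $(\lambda/2)^{L-1}\|x_\perp\|$ and leaves $\partial_{x_1}h_1$ unchanged. By (13), $\mathcal L\gtrsim\sqrt d\,\Lambda$. The better of the two constructions gives the stated sum, up to a constant. ∎

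**Proof of Proposition 4.** Take $f=\frac14\sigma(\varphi)$, with $\varphi$ from Lemma 5(b) for the given $r$. The dataset consists of the points $i/n$ for $0\le i\le n$, labelled by $f$. After the labels are raised, the gradient step is
$$\theta_2-\theta_1=\frac\varepsilon{n+1}\sum_{i=0}^n\nabla_\theta f(i/n;\theta_1).$$
For ReLU, any convention $\sigma'(0)\in[0,1]$ may be used.

At least a third of the indices are odd, and $\varphi>0$ at those points by (11). The bias of $\varphi$ therefore increases by some $\xi\in[\varepsilon/24,\varepsilon/4]$. Since $\varepsilon\le r^{-2}$, we have $\xi\le A$.

In this paragraph, implied constants do not depend on $\lambda$. Consider inputs in $[0,1]$ and parameters within distance $\lambda$ of $\theta_1$. All parameters except one output weight have total norm $O(\lambda)$. Because $\sigma(0)=0$, every hidden activation vector has norm $O(\lambda)$ too. Since $L\ge2$, the gradient of $f$ in all parameters other than the bias of $\varphi$ then has norm $O(\lambda)$. Hence $\|\theta_2-\theta_1\|=O(\varepsilon)$, which is at most $\lambda$ when $r$ is large. It also follows that
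$$f(\cdot;\theta_2)-f(\cdot;\theta_1)=\tfrac\xi4\,\psi(\varphi)+O(\lambda\varepsilon)\quad\text{on }[0,1].$$

By (12), the main term differs by at least $\varepsilon/200$ between consecutive points $i/n$. For sufficiently small $\lambda$, half of this gap survives the error term. The average explanation shift is therefore $\gtrsim n\varepsilon\asymp r\varepsilon$. Theorem 1 gives the matching upper bound. ∎
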